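# Bayesian Agreement under a Misspecified Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictors that hold different information often need to reconcile their forecasts through a short conversation. Aaronson showed that two Bayesian agents can agree within $\varepsilon$ after $O(1/\varepsilon^2)$ bits when the state of the world is drawn from their common prior. He asked what happens when that prior is wrong, and conjectured that agreement at every state can require $\Omega(n)$ bits for $n$-bit signals. We resolve both questions. For every prior $P$ and radius $D$, we give a single randomized protocol with $O(\log(2+D))+C(\varepsilon,\delta)$ bits. It reaches $\varepsilon$-agreement with probability $1-\delta$ under every true distribution within KL divergence $D$ of $P$. We show that: (i) the dependence on $D$ is optimal, (ii) the conjecture holds, even for protocols that succeed with small constant probability, and (iii) $O(\log n)$ bits give agreement with high probability at every state whenever all nonzero prior probabilities are at least $2^{-\mathrm{poly}(n)}$. For independent signals, the last guarantee also holds with zero error and logarithmic expected length.

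## I. Introduction

Agreement protocols describe how two forecasters with private information, such as a physician and a trained model, arrive at a shared prediction [1]–[5]. Alice and Bob have a common prior and each observes a private signal. They exchange messages until their posterior expectations of a $[0,1]$-valued target are close. Aaronson [3] proved that $O(1/(\delta\varepsilon^2))$ bits bring the expectations within $\varepsilon$ with probability $1-\delta$, however long the signals are.

That probability is computed under the agents' own prior. A deployed predictor, however, may face a population that its model considers very unlikely. Each message can then surprise the listener, and the martingale argument behind the bound no longer applies. Aaronson raised this problem in [3, Sec. 3], remarking that it seems difficult to prove anything when the prior differs from reality. He also conjectured that, for some prior and target, agreeing at every state takes $\Omega(n)$ bits.

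We determine the cost of this mismatch. Let $D$ bound the KL divergence of the true distribution from the prior. The classical argument can be adapted to give a bound linear in $D$ (Lemma 3), which does not improve on sending the signals in full when $D\approx n$. We show that the optimal cost, for fixed $\varepsilon$ and $\delta$, is $\Theta(\log D)$.

### A. Previous work

**Bayesian Agreement.** Aumann [1] showed that commonly known posteriors coincide, and Geanakoplos and Polemarchakis [2] showed that repeated announcements lead to agreement. Aaronson [3] gave the first communication bounds, and Lemma 3 adapts his potential argument. Later work studies when agreement implies accuracy [4] and how it compares with other protocols for collaboration [6].

**Relaxing the Prior.** Collina et al. [5] replace Bayesian rationality by calibration conditions, which Bayesians satisfy when their prior is correct. Nayebi [7] studies agents whose priors differ from each other. Our agents share a prior and update on it exactly, while the state comes from another distribution. We know of no earlier bound for this setting that is sublinear in $D$.

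**Techniques.** Lemma 1 is a quantitative no-trade argument in the spirit of [8]. Agents who behave mechanically with small probability are familiar from reputation models [9]. The lower bound uses geometric weights as in the electronic mail game [10]. We also use standard minimax and bisection arguments [11], Newman's sampling argument [12], and the combination of regularity with Ramsey's theorem found in [13].

## II. Preliminaries

**Notations.** All sets are finite and $\log$ is base two. The symbols $C_0,C_1,\dots$ and $O(\cdot)$ refer to absolute constants. For a distribution $P$ on $X\times Y$, its marginals are $P_X$ and $P_Y$, and $p_{\min}$ is its smallest nonzero probability. For nonnegative functions $a$ on $X$ and $b$ on $Y$, let

$$P(x,b)=\sum_y P(x,y)b(y),\qquad P(a,y)=\sum_x P(x,y)a(x),\qquad P(a,b)=\sum_x a(x)P(x,b).$$

Sets are identified with their indicator functions.

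**Definition 1 (Rectangle).** A *rectangle* is a pair $R=(a,b)$ of $[0,1]$-valued functions. We write $P(R)=P(a,b)$, and $P^R$ for the distribution proportional to $P(x,y)a(x)b(y)$. A product set $S\times T$ is a special case.

## III. Problem Formulation

### A. Information Structure

Alice observes $x\in X$ and Bob observes $y\in Y$. They share a prior $P$ and a target $f:X\times Y\to[0,1]$. The state $(x,y)$ is drawn from a *true distribution* $Q$. Given weights $b$ and $a$, their estimates are

$$A_b(x)=\frac{\sum_y P(x,y)b(y)f(x,y)}{P(x,b)},\qquad B_a(y)=\frac{\sum_x P(x,y)a(x)f(x,y)}{P(a,y)}.$$

The estimates do not change when the weights are rescaled. Since $f\in[0,1]$, whenever $P(x,b)>0$,

$$P(x,b')\le\eta\,P(x,b)\quad\Longrightarrow\quad |A_{b+b'}(x)-A_b(x)|\le\eta, \tag{1}$$

and likewise for Bob.

### B. Communication Protocols

A $c$-bit protocol is a binary tree of depth at most $c$. At each internal node, a designated agent sends a bit that depends on that agent's signal and private coins. A leaf $\pi$ is reached with probability $a_\pi(x)b_\pi(y)$, so it is a rectangle. The agents know the protocol and apply Bayes' rule under $P$. Their final estimates are therefore $A_{b_\pi}(x)$ and $B_{a_\pi}(y)$, whatever their own coins were. A *public-coin* protocol is a commonly observed random choice of such a protocol.

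### C. Objective

The agents *agree* if their final estimates differ by at most $\varepsilon$. A protocol is $(\varepsilon,\delta,D)$*-robust* if they agree with probability at least $1-\delta$ under every $Q$ with $\mathrm{KL}(Q\|P)\le D$. The protocol may depend on $P$, $f$ and $D$, but not on $Q$. Taking $D=\log(1/p_{\min})$ covers all point masses, and so gives a guarantee at every state.

### D. Assumptions

**Assumption 1 (Support).** The support of $Q$ lies in that of $P$. Signals of prior probability zero are deleted, including after conditioning. A *state* is a point in the support of $P$.

**Assumption 2 (Parameters).** Except in Theorem 2, $\varepsilon,\delta\in(0,1/2]$. We set $\eta=\varepsilon/4$ and $K=1/(\varepsilon\delta)$.

## IV. Protocol Description

We first design a protocol for a known $Q$ and then remove this knowledge by minimax. The protocol ends either in agreement or in strong evidence against the prior.

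### A. Agreement or Refutation

For a rectangle $R$ with $Q(R)>0$, let $\rho(R)=P(R)/Q(R)$. We call $R$

- *agreeing* if the estimates on $R$ differ by more than $\varepsilon$ with $Q^R$-probability at most $\delta$;
- *$G$-refuting* if $\rho(R)\le 2^{-G}$.

We say that $\mathrm{AR}(G,c,s)$ holds if every triple $(P,Q,f)$ has a $c$-bit protocol whose agreeing and $G$-refuting leaves have total $Q$-mass at least $s$.

After a leaf $R$, the agents may continue with a protocol for $(P^R,Q^R,f)$. Agreeing leaves of the continuation are agreeing in the combined protocol, and the ratios $\rho$ multiply.

### B. Anchors

A product set $R=S\times T$ is *$H$-anchored at $p$* if there is a rectangle $(a,b)$, not necessarily inside $R$, such that for all $x\in S$ and $y\in T$,

$$\begin{aligned}
|A_b(x)-p|&\le\eta, &\quad P(x,b)&\ge \rho(R)\,Q_X(x)/H,\\
|B_a(y)-p|&\le\eta, &\quad P(a,y)&\ge \rho(R)\,Q_Y(y)/H.
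\end{aligned} \tag{2}$$

We call $a$ and $b$ the *anchors*. If Alice believes that Bob's signal is weighted by $b$, her estimate is close to $p$. The same holds for Bob with $a$.

### C. Babbling

To make the anchors credible, each agent sends random bits with a small private probability. If the conversation later becomes very unlikely under the prior, each honest agent concludes that the other was babbling. Both estimates then move to $p$.

**Algorithm 1: Anchored Agreement.** The inputs are thresholds $G$ and $G'$, a probability $w$, and protocols witnessing $\mathrm{AR}(G',c,s)$.

1. Each agent privately becomes a *babbler* with probability $w$. Babblers send uniformly random bits in steps 2 and 3.
2. Honest agents run the protocol of Lemma 2 and reach a leaf $R$. If $R$ is $G$-refuting, go to step 4. Otherwise, stop unless $R$ is anchored.
3. Honest agents run the $\mathrm{AR}(G',c,s)$ protocol for $(P^R,Q^R,f)$. If its leaf is agreeing, go to step 4. Otherwise, go to step 5 if its leaf is $G'$-refuting, and stop if it is not.
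4. Honest agents say "yes" and babblers say "no". Stop.
5. Honest agents say "yes". A babbling Alice says "yes" with probability $a(x)$, and a babbling Bob with probability $b(y)$, where $a,b$ are the anchors of $R$. Stop.

Algorithm 1 reduces the threshold from $G$ to about $c+\log G$. It is useful only when the inner protocol is shorter than its own threshold, which the classical argument does not provide. We therefore start from a two-bit inner protocol with a small success probability and then amplify it.

## V. Communication Analysis

We first construct the anchors and the two-bit protocol. We then combine them into the upper bound and prove a matching lower bound. Throughout, $G\ge2$.

### A. Main Results

**Lemma 1 (No Trade).** Let $\mu=P_X+Q_X$ and $\nu=P_Y+Q_Y$. Fix $h\in(0,1/2]$, $v\in[-h,1+h]$, $\sigma\in\{\pm1\}$ and $\theta>0$. There are a rectangle $(a,b)$ and sets $S,T$ with $P(S,T)\le4\theta/h$ such that

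$$\begin{aligned}
x\notin S&\ \Longrightarrow\ P(x,b)\ge\theta\mu(x)\ \text{ and }\ \sigma(A_b(x)-v)<h,\\
y\notin T&\ \Longrightarrow\ P(a,y)\ge\theta\nu(y)\ \text{ and }\ \sigma(B_a(y)-v)>-h.
\end{aligned}$$

**Lemma 2 (Anchoring).** Let $\beta\in(0,1/2]$ and $H=(G/(\varepsilon\beta))^{C_0}$. There is a deterministic protocol of at most $\log H$ bits with a family of leaves of total $Q$-mass at least $1-\beta$, each of which satisfies:

1. $Q(R)\ge1/H$;
2. $R$ is $G$-refuting, or is $H$-anchored at a point of $\mathcal V$.

Here $\mathcal V$ is a set of size $O(1/\varepsilon)$ that depends only on $\varepsilon$.

**Lemma 3 (Linear Bound).** Let $\lambda=\delta\varepsilon^2/32$. For every integer $t\ge0$, $\mathrm{AR}(G,\,t,\,1-2^{1+G/2}e^{-\lambda^2t})$ holds with deterministic protocols.

**Lemma 4 (One Good Rectangle).** $\mathrm{AR}(G,2,G^{-\Gamma})$ holds with $\Gamma=C_1K^6$.

**Lemma 5 (Threshold Reduction).** Let $\beta\in(0,1/2]$ and $\Lambda=C_2\log(GK/\beta)$. If $\mathrm{AR}(G',c,s)$ holds and $G'\ge c+\Lambda$, then $\mathrm{AR}(G,\,c+\Lambda,\,s-2\beta)$ holds.

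**Theorem 1 (Robust Agreement).** For every $P$, $f$ and $D\ge0$, there is an $(\varepsilon,\delta,D)$-robust public-coin protocol with

$$O(\log(2+D))+2^{O(K^{12})}$$

bits. Moreover, there is a private-coin protocol with $O(\log\log(4/p_{\min}))+2^{O(K^{12})}$ bits that reaches agreement with probability at least $1-\delta$ at every state.

**Theorem 2 (Lower Bound).** Let $X=Y=\{1,\dots,N\}$, $P(x,y)\propto2^{-x-y}$ and $f(x,y)=\mathbf 1[x>y]$. Let $Q$ be uniform on the diagonal, so that $\mathrm{KL}(Q\|P)\le\log(1/p_{\min})\le2N$. For every $\varepsilon<1$, every $c$-bit protocol, with public and private coins, reaches agreement under $Q$ with probability at most

$$\frac{2^{c+2}}{(1-\varepsilon)N}.$$

**Theorem 3 (Zero Error for Independent Signals).** If $P$ is a product distribution, there is a public-coin protocol of variable length that stops only in agreement. At every state, its expected length is at most $C(\varepsilon)\log\log(4/p_{\min})$.

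For fixed $\varepsilon$ and $\delta$, these results have three consequences.

**Price of misspecification.** Theorem 2 with $N=\lfloor D/2\rfloor$ shows that $\log D-O(1)$ bits are necessary. Theorem 1 matches this up to an absolute constant factor as $D$ grows.

**The conjecture holds.** With $N=2^n$, agreement at every state requires $n-O(1)$ bits. This remains true for $\varepsilon=0.99$ and success probability $0.01$.

**Hard priors are extreme.** A linear lower bound against bounded-error protocols requires doubly exponentially small prior probabilities. If $p_{\min}\ge2^{-\mathrm{poly}(n)}$, then $O(\log n)$ bits suffice at every state. This includes the uniform prior on any set of pairs of $n$-bit strings.

### B. Proofs

**Proof of Lemma 1.** Put $g=\sigma(f-v)$, so that $|g\pm h|\le2$. Define

$$U_b(x)=2\theta\mu(x)+\sum_yP(x,y)b(y)(g(x,y)-h),$$

$$V_a(y)=2\theta\nu(y)-\sum_xP(x,y)a(x)(g(x,y)+h).$$

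Consider the game in which one player chooses $a\in[0,1]^X$ to maximize $\sum_xa(x)U_b(x)$, and the other chooses $b\in[0,1]^Y$ to maximize $\sum_yb(y)V_a(y)$. Each payoff is continuous, and linear in the player's own choice. Kakutani's theorem gives an equilibrium $(a,b)$.

Let $S=\{U_b>0\}$ and $T=\{V_a>0\}$. Then $a=1$ on $S$ and $b=1$ on $T$. Both payoffs are nonnegative, because either player could choose zero. In their sum the terms containing $g$ cancel, which gives $2hP(a,b)\le8\theta$. Hence $P(S,T)\le4\theta/h$.

For $x\notin S$, the inequality $U_b(x)\le0$ reads

$$P(x,b)\big(\sigma(A_b(x)-v)-h\big)\le-2\theta\mu(x).$$

This gives both claims for $x$. The case $y\notin T$ is symmetric. ∎

**Proof of Lemma 2.** Let $h=1/\lceil3/\eta\rceil$ and $\mathcal V=h\mathbb Z\cap[-h,1+h]$. Let $L$ be an integer fixed below. Apply Lemma 1 for all $v\in\mathcal V$, both signs $\sigma$, and $\theta=2^{-l}$ with $0\le l\le L$. Collect the resulting weights into families $\mathcal A_0$ and $\mathcal B_0$.

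*Attainable estimates.* Let $I_l(x)$ be the convex hull of

$$\{A_b(x):\ b\in\mathcal B_0,\ P(x,b)\ge2^{-l}\mu(x)\},$$

and define $J_l(y)$ similarly. These intervals, which may be empty, grow with $l$. For $p\in\mathcal V$, let $\ell_x(p)$ be the least $l\le L$ with $\mathrm{dist}(p,I_l(x))\le2h$, or $L+1$ if there is none. Define $\ell_y(p)$ similarly, and let

$$\ell^*(x,y)=\min_{p\in\mathcal V}\max\{\ell_x(p),\ell_y(p)\}.$$

Suppose that $(x,y)$ lies in none of the $2|\mathcal V|$ sets $S\times T$ obtained with $\theta=2^{-l}$. Write $I=I_l(x)$ and $J=J_l(y)$. The sign $\sigma=1$ shows that, for each $v\in\mathcal V$, either $I$ has a point below $v+h$ or $J$ has a point above $v-h$.

Taking $v=1+h$ and $v=-h$ shows that both intervals are nonempty. Also $\min I<\max J+3h$, since otherwise a grid point in $[\max J+h,\min I-h]$ would violate the alternative. The sign $\sigma=-1$ gives $\min J<\max I+3h$. Some grid point is therefore within $2h$ of both intervals, so $\ell^*\le l$. With $M=16|\mathcal V|/h$, we conclude that

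$$P(\ell^*\ge l)\le M2^{-l}\qquad(0\le l\le L+1). \tag{3}$$

*Interpolation.* Let $\mathcal B$ consist of all weights $(b+tb')/2$ with $b,b'\in\mathcal B_0$. Here $t$ is either $0$ or one of $1,(1+h)^{-1},(1+h)^{-2},\dots$, stopping at the first value below $h2^{-L}$. Then $|\mathcal B|=(L/h)^{O(1)}$.

Suppose that $P(x,b)$ and $P(x,b')$ are at least $2^{-l}\mu(x)$. Both are at most $\mu(x)$. The share $tP(x,b')/P(x,b+tb')$ therefore changes by at most $h$ between consecutive values of $t$. Raising $t$ from $0$ to $1$, exchanging $b$ and $b'$, and lowering $t$ again moves the estimate from $A_b(x)$ to $A_{b'}(x)$ in steps of at most $h$. Hence, if $\ell_x(p)\le l\le L$, some $b\in\mathcal B$ satisfies

$$|A_b(x)-p|\le3h\le\eta,\qquad P(x,b)\ge2^{-l-1}\mu(x). \tag{4}$$

Define $\mathcal A$ symmetrically.

*Protocol.* The agents exchange minimizers $p_x$ and $p_y$ of $\ell_x$ and $\ell_y$. Assume $p_x\le p_y$, the other case being symmetric. Sublevel sets of both functions are intervals, so each function is nondecreasing away from its minimizer. In particular, an optimal $p$ lies in $[p_x,p_y]$.

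The agents maintain an interval containing an optimal $p$ and an interval containing $\ell^*$. At the midpoints $p$ and $l$, they report whether $\ell_x(p)\le l$ and whether $\ell_y(p)\le l$.

- If both say yes, then $\ell^*\le l$.
- If both say no, then $\ell^*>l$.
- If only Alice says yes, no point to the left of $p$ is better than $p$.
- If only Bob says yes, no point to the right of $p$ is better than $p$.

Each step halves one of the intervals. When only one level remains, they exchange their sublevel intervals at that level. When at most two grid points remain, they exchange their values there. In either case they learn $\ell^*$ and an optimal $p$. If $\ell^*\le L$, Alice names a weight $b$ satisfying (4) with $l=\ell^*$, and Bob names a corresponding $a$. The total length is $k=O(\log(L/h))$.

*Leaves.* Keep the leaves with $Q(R)\ge\beta2^{-k}$, which have total mass at least $1-\beta$. On each of them $\ell^*$ has a constant value $l$. By (3), $\rho(R)\le H_02^{-l-1}$, where $H_0=M2^{k+1}/\beta$.

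If $l\le L$, then (4) shows that $R$ is $H_0$-anchored. If $l=L+1$, then $R$ is $G$-refuting provided that $L\ge G+\log H_0$. Since $\log H_0=O(\log(L/(\varepsilon\beta)))$, this holds for some $L=O(G+\log(1/(\varepsilon\beta)))$. Then $H_0\le H$ for large $C_0$, which gives all the claims. ∎

**Proof of Lemma 3.** The protocol stops at agreeing nodes. At any other node $R$ with $Q(R)>0$, let $v$ be the mean of $f$ under $P^R$. Consider the four events that a given agent's estimate lies above $v+\varepsilon/2$ or below $v-\varepsilon/2$. One of them has $Q^R$-probability greater than $\delta/4$, and that agent announces whether it occurs.

Let $p_i$ and $q_i$ be the conditional probabilities of the two children, with child $1$ being the event. Let $v_i$ be their prior means, and let $d=|p_1-q_1|$. Then

$$\sum_ip_iv_i^2-v^2\ge p_1\varepsilon^2/4\ge(\delta/4-d)\varepsilon^2/4.$$

We use the identity $\sqrt{pq}=\frac{p+q}2-\frac12(\sqrt p-\sqrt q)^2$ and the bound $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\ge d^2$. They give

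$$\begin{aligned}
\sum_i\sqrt{p_iq_i}\,(1-\lambda v_i^2)
&\le1-\lambda\sum_ip_iv_i^2+\frac{\lambda d}2-\frac{d^2}4\\
&\le1-\lambda v^2-2\lambda^2+\lambda d-\frac{d^2}4\\
&\le(1-\lambda^2)(1-\lambda v^2).
\end{aligned}$$

The sum of $\sqrt{P(R)Q(R)}\,(1-\lambda v^2)$ over non-agreeing nodes thus shrinks by a factor $1-\lambda^2$ per level. At depth $t$, these nodes satisfy $\sum\sqrt{P(R)Q(R)}\le2e^{-\lambda^2t}$. Any of them that is not $G$-refuting has $Q(R)\le2^{G/2}\sqrt{P(R)Q(R)}$, and the claim follows. ∎

**Proof of Lemma 4.** It suffices to find an agreeing or $G$-refuting rectangle of $Q$-mass at least $G^{-\Gamma}$. The agents then each say "yes" with probability equal to their weight.

Take $H$ from Lemma 2 with $\beta=1/2$, and set

$$\tau=\frac{\eta}{2H},\qquad \xi=\frac{\delta\tau}{12H},\qquad m=\lceil C_4\log(GK)\rceil,\qquad W=\lceil C_3mK^5\rceil.$$

The constant $C_3$ is determined below and does not depend on $C_4$. We choose $C_4$ so that

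$$2^{m/2}\ge\max\{2W+4,\ 2H/(\eta\xi^2)\}. \tag{5}$$

*A nested sequence.* We construct nested sets $R_i=S_i\times T_i$, starting from $R_0=X\times Y$. Each has $\rho(R_i)\le1$ and a number $\kappa_i>0$ with

$$\tfrac12\kappa_iQ_X(x)\le Q(x,T_i)\le\kappa_iQ_X(x)\qquad(x\in S_i). \tag{6}$$

Stage $i$ has three steps.

(a) Apply Lemma 2 conditionally on $R_i$ and take one of its good leaves $R_i'=S_i'\times T_i'$. If it is $G$-refuting, we are done, because $\rho(R_i)\le1$. Otherwise it has anchors $a_i,b_i$, supported on $S_i,T_i$, at some $p_i\in\mathcal V$. Write $\rho_i'=\rho(R_i')$, so that $\rho_i'\le H\rho(R_i)$. Undoing the normalization in (2), for $x\in S_i'$ and $y\in T_i'$,

$$P(x,b_i)\ge\rho_i'\,Q(x,T_i)/H,\qquad P(a_i,y)\ge\rho_i'\,Q(S_i,y)/H. \tag{7}$$

(b) Apply Lemma 3 conditionally on $R_i'$, with threshold $m$ and $t=O(mK^4)$. Some leaf $R_i''=S_i''\times T_i''$ of conditional $Q$-mass at least $2^{-t-1}$ is agreeing or $m$-refuting. In the first case we are done. In the second, $\rho(R_i'')\le2^{-m}\rho_i'$.

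(c) Group the signals $x\in S_i''$ with $Q_X(x)>0$ by the ratio $Q(x,T_i'')/Q_X(x)$. Those with ratio below $Q(R_i'')/2$ carry at most half the mass of $R_i''$. As long as $Q(R_i'')\ge2^{-W}$, the others fall into at most $W+2$ dyadic classes. Keeping the heaviest class gives $R_{i+1}$, which satisfies (6). By (5),

$$\rho(R_{i+1})\le(2W+4)2^{-m}\rho_i'\le2^{-m/2}\rho_i'\le\rho(R_i). \tag{8}$$

Each stage retains a $2^{-O(mK^4)}$ fraction of the $Q$-mass. We run at most $|\mathcal V|+1=O(K)$ stages. For large $C_3$, every set constructed therefore has $Q$-mass at least $2^{-W}$.

If the construction does not finish early, then $p_i=p_j=p$ for some $i<j$. We use the earlier anchor for Alice and the later one for Bob.

*Bob's estimate.* Put $a=a_j+\tau\mathbf 1_{S_j'}$, and let

$$T^*=\{y\in T_j':\ \tau P(S_j',y)\le\eta P(a_j,y)\}.$$

By (1), $|B_a(y)-p|\le2\eta$ on $T^*$. By (7),

$$\sum_{y\in T_j'\setminus T^*}Q(S_j,y)\le\frac{\tau H}{\eta\rho_j'}P(R_j')=\frac12Q(R_j').$$

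Consequently,

$$Q(a,T^*)\ge\frac\tau2Q(R_j')\ge\frac{\tau}{2H}Q(R_j)=\frac{6\xi}{\delta}Q(R_j). \tag{9}$$

*Alice's estimate.* Put $b=\omega b_i+\mathbf 1_{T^*}$ with $\omega=\xi\kappa_j/\kappa_i$. By (6), $\omega\le2\xi\le1$, and for $x\in S_j$,

$$\tfrac12\xi\,Q(x,T_j)\le\omega\,Q(x,T_i)\le2\xi\,Q(x,T_j). \tag{10}$$

Call $x\in S_j$ *bad* if $P(x,T^*)>\eta\omega P(x,b_i)$. Since $S_j\subseteq S_i'$, every other $x\in S_j$ has $|A_b(x)-p|\le2\eta$. By (7), (10), (8) and (5), in that order,

$$\sum_{x\text{ bad}}Q(x,T_j)\le\frac{2H}{\eta\xi\rho_i'}P(R_j)\le\frac{2H\,2^{-m/2}}{\eta\xi}Q(R_j)\le\xi\,Q(R_j).$$

*Disagreement.* We have $Q(a,b)=\omega Q(a,b_i)+Q(a,T^*)$, where $a\le2$ and $a$ is supported on $S_j$. By (10), the first term is at most $4\xi Q(R_j)$. Within the second term, the agents disagree only when $x$ is bad, which contributes at most $2\xi Q(R_j)$.

By (9), the rectangle $(a/2,b/2)$ is therefore agreeing. Its $Q$-mass is at least $\xi2^{-W}$, which is at least $G^{-\Gamma}$ for large $C_1$. The rectangles found by finishing early satisfy the same bound. ∎

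**Proof of Lemma 5.** Run Algorithm 1 with $w=\beta\delta/8$, using Lemma 2 with parameter $\beta$. Choose $C_2$ so that $\Lambda\ge\log(3H^2/(\eta w\delta))$. The length is at most $\log H+c+2\le c+\Lambda$.

Let $\pi=(a_\pi,b_\pi)$ denote a leaf of steps 2 and 3 when both agents are honest. The leaves that lead to step 4 or 5 have total mass $\sum Q(\pi)\ge(1-\beta)s$. For each such leaf, we examine the final leaf in which both agents say "yes".

In step 4, this final leaf has weights $(1-w)a_\pi$ and $(1-w)b_\pi$. It is therefore agreeing or $G$-refuting, as $\pi$ is.

In step 5, Bob's weight is $(1-w)b_\pi+w'b$. Here $w'\ge w2^{-c}/H$, because his random bits match the transcript with probability at least $2^{-c}/H$. Call $x$ in the support of $a_\pi$ *bad* if $P(x,b_\pi)>\eta w'P(x,b)$. For any other $x$ in this support, (1) and (2) place Alice's estimate within $2\eta$ of $p$. Using (2) and $\rho(\pi)\le2^{-G'}\rho(R)$,

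$$\sum_{x\text{ bad}}a_\pi(x)Q_X(x)\le\frac{H\,P(\pi)}{\eta w'\rho(R)}\le\frac{H^22^{c-G'}}{\eta w}Q(\pi)\le\frac\delta3Q(\pi).$$

The same bound holds for Bob. So the agents disagree on at most a $2\delta/3$ fraction of the honest executions reaching this leaf.

Executions with a babbler have total probability at most $2w$. Discard the leaves in which their mass exceeds $\delta/3$ times the honest mass. This discards honest mass at most $6w/\delta$, and all remaining leaves of step 5 are agreeing. The total success mass is at least

$$(1-w)^2(1-\beta)s-6w/\delta\ge s-2\beta.\qquad ∎$$

**Proof of Theorem 1.** We assume $C_1\ge1$, so that $\Gamma\ge K$.

*First reduction.* Let $g=\lceil C_5\Gamma^2\log G\rceil$ and $\beta=g^{-\Gamma}/4$. For large $C_5$, we have $g\ge2+C_2\log(GK/\beta)$. Lemma 4 at threshold $g$, followed by Lemma 5, gives

$$\mathrm{AR}(G,\ g,\ g^{-\Gamma}/2). \tag{11}$$

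*Repetition.* Apply (11) at threshold $G+\log(1/\delta)$, with the corresponding value of $g$. Repeat it on the current conditional distributions until an attempt succeeds. After $\lceil2g^\Gamma\ln(1/\delta)\rceil$ attempts, the probability of no success is at most $\delta$.

A refutation within one attempt is $G$-refuting overall, unless $\rho>1/\delta$ at the start of that attempt. The nodes at which $\rho$ first exceeds $1/\delta$ are disjoint events of total $P$-mass at most $1$. Their total $Q$-mass is thus at most $\delta$. Hence, for every $G\ge2$,

$$\mathrm{AR}(G,\ c(G),\ 1-2\delta),\qquad c(G)=(\Gamma\log G)^{C_6\Gamma}. \tag{12}$$

*Second reduction.* There is $G_0=2^{O(\Gamma^2)}$ such that $c(G')\le G'/2$ for all $G'\ge G_0$. Take $\beta=\delta$ in Lemma 5 and $G'=\max\{G_0,2\Lambda\}$. Then $G'\ge c(G')+\Lambda$, and (12) at threshold $G'$ gives

$$\mathrm{AR}\big(G,\ O(\log G)+2^{O(K^{12})},\ 1-4\delta\big). \tag{13}$$

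*Refutation is rare.* Suppose that $\mathrm{KL}(Q\|P)\le D$, and take $G=(D+1)/\delta$. Let $q$ be the $Q$-mass of the $G$-refuting leaves. Their $P$-mass is at most $2^{-G}q$. The data-processing inequality gives

$$D\ge qG+(1-q)\log(1-q)\ge qG-1.$$

Thus $q\le\delta$, and the protocol of (13) ends in disagreement with probability at most $6\delta$.

*Unknown $Q$.* Associate with each protocol of this length its vector of disagreement probabilities, indexed by states. The closed convex hull of these vectors and the set $\{Q:\mathrm{KL}(Q\|P)\le D\}$ are compact and convex. By the minimax theorem, some finite mixture of protocols has error at most $7\delta$ under every such $Q$. This mixture is the public-coin protocol.

*Every state.* Take $D=\log(1/p_{\min})$. There are at most $1/p_{\min}$ states. Draw $\lceil\delta^{-2}\ln(2/p_{\min})\rceil$ protocols from the mixture. By Hoeffding's inequality and a union bound, some such list has average error at most $8\delta$ at every state. Alice chooses an index uniformly and announces it, and the agents run that protocol. Replacing $\delta$ by $\delta/8$ proves both statements. ∎

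**Proof of Theorem 2.** Condition on the public coins and fix a leaf $(a,b)$. Let $u(z)=a(z)b(z)$ be the probability of reaching it from the state $(z,z)$. Let $x$ be the largest point with $u(x)>0$ at which the agents agree, if there is one. For $z<x$ with $u(z)>0$,

$$1-A_b(x)\le\frac{2^{1-x}}{b(z)2^{-z}},\qquad B_a(x)\le\frac{2^{-x}}{a(z)2^{-z}}.$$

Agreement at $(x,x)$ implies

$$1-\varepsilon\le1-A_b(x)+B_a(x)\le\frac{3\cdot2^{z-x}}{u(z)}.$$

It follows that

$$\sum_{z\le x}u(z)\le1+\frac3{1-\varepsilon}\le\frac4{1-\varepsilon}.$$

Each of the at most $2^c$ leaves therefore contributes at most $4/((1-\varepsilon)N)$ to the probability of agreement. ∎

**Proof of Theorem 3.** For each $Q$, we construct an *attempt* of $O(\log\log(4/p_{\min}))$ bits. With $Q$-probability at least some $s(\varepsilon)>0$, it reaches a leaf in which the agents agree at all states.

*Matching the marginals.* Suppose that $Q_X\le2^LP_X$ and $Q_Y\le2^LP_Y$. Initially this holds with $L=\lceil\log(4/p_{\min})\rceil$. Alice announces $\max\{0,\lceil\log(Q_X(x)/P_X(x))\rceil\}$, and Bob does likewise. In each resulting class $S$, we have $Q_X(x)\le2P_X(x)/P_X(S)$.

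Abandon the attempt on leaves of $Q$-mass below $(L+1)^{-3}$, which loses mass at most $1/(L+1)$. On every other leaf, the conditional prior is a product, and the marginal bounds hold with $L'=\lceil1+3\log(L+1)\rceil$.

We have $L'\le\sqrt L$ for $L>2^{12}$. Iterating until $L\le2^{12}$ thus costs $O(\log\log(4/p_{\min}))$ bits and loses mass less than $1/2$. We may now assume that $Q_X\le MP_X$ and $Q_Y\le MP_Y$ for an absolute constant $M$.

*Regular pairs.* Let $\zeta=\varepsilon/8$. By Ramsey's theorem, there is $k=k(\varepsilon)$ such that every coloring of the pairs of $\{1,\dots,k\}$ with $\lceil1/\zeta\rceil$ colors has a monochromatic triangle.

For the analysis, draw $k$ independent states $(x_i,y_i)$ from $Q$. Maintain product sets $R_i$ containing them, each initially $X\times Y$. Let $\mu_i,\nu_i$ be the marginals of $Q^{R_i}$. Write $f(x,\nu)$, $f(\mu,y)$ and $f(\mu,\nu)$ for averages of $f$, and put $v_{ij}=f(\mu_i,\nu_j)$ for $i\ne j$.

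Whenever $\mathbb E_{\mu_i}|f(x,\nu_j)-v_{ij}|>\zeta^2$, reveal whether $f(x_i,\nu_j)>v_{ij}$ and refine $R_i$ accordingly. Treat the $y$-coordinates symmetrically. Every $v_{ij}$ is a martingale, and each step raises the expectation of $\sum v_{ij}^2$ by at least $\zeta^4$.

The process therefore stops within $2k^2/\zeta^4$ steps with probability at least $1/2$. Some final configuration has probability at least $\theta=2^{-1-2k^2/\zeta^4}$. Fix it. Then $Q(R_i)\ge\theta$ for every $i$.

*An agreeing leaf.* Color each pair $i<j$ by the interval of length $\zeta$ containing $v_{ij}$. There are $h<i<j$ such that $v_{hi}$ and $v_{ij}$ are within $\zeta$ of $p=v_{hj}$. Let

$$S=\{x:|f(x,\nu_j)-p|\le2\zeta\},\qquad T=\{y:|f(\mu_h,y)-p|\le2\zeta\}.$$

By Markov's inequality, $\mu_h(S)$, $\mu_i(S)$, $\nu_i(T)$ and $\nu_j(T)$ are all at least $1-\zeta$. The agents say "yes" with probabilities

$$a=\frac\theta{4M}\mathbf 1_S\Big(\frac{\mu_h}{P_X}+\zeta\Big),\qquad b=\frac\theta{4M}\mathbf 1_T\Big(\frac{\nu_j}{P_Y}+\zeta\Big),$$

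both of which are at most $1/2$.

After two "yes" messages, Alice's posterior on $y$ is proportional to $\mathbf 1_T(\nu_j+\zeta P_Y)$. This is within total variation distance $2\zeta$ of $\nu_j$. Her estimate is thus within $4\zeta$ of $p$ for every $x\in S$. The same holds for Bob, so they agree throughout the leaf. The $Q$-mass of the leaf is at least $(\theta\zeta/(4M))^2\,\theta(1-2\zeta)$, which depends only on $\varepsilon$.

*Repetition.* By minimax, a public mixture of attempts succeeds with probability at least $s(\varepsilon)/2$ at every state. After a failure, the conditional prior is again a product. All nonzero weights in an attempt are at least $\theta\zeta/(4M)$, so $\log(1/p_{\min})$ grows by at most a constant $C'(\varepsilon)$. Repeating until success has expected length at most

$$\sum_{t\ge0}\Big(1-\frac{s(\varepsilon)}2\Big)^t\,O\Big(\log\big(\log(4/p_{\min})+tC'(\varepsilon)\big)\Big)\le C(\varepsilon)\log\log(4/p_{\min}).\qquad ∎$$

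## VI. Conclusion

We studied Bayesian agreement when the common prior differs from the true distribution. For fixed accuracy and confidence, the optimal communication is logarithmic in the KL divergence between the two. Aaronson's linear lower bound holds for a prior with doubly exponentially small probabilities, and against bounded-error protocols it can hold only for such priors.

Three limitations remain. The additive term in Theorem 1 is exponential in a power of $1/(\varepsilon\delta)$, and we do not know whether it can be made polynomial. The protocols are not claimed to be computationally efficient. Finally, for priors with $p_{\min}\ge2^{-\mathrm{poly}(n)}$, we have not determined the cost of protocols that have both zero error and a worst-case bound on their length.
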